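# What Rotational Prior Knowledge Is Worth to an SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotational prior confines the normal of a support vector machine to the cone of vectors whose cosine with a given direction is at least $\rho$. We ask how much of the value of such a prior the constrained SVM actually obtains. For separable data of radius $R$ and margin $\gamma$, we determine its worst-case expected error up to absolute constants, for every sample size $m$, dimension, margin and $\rho\in[0,1]$. When $m$ and the dimension are at least $R^2/\gamma^2$ and $\gamma\le R\sqrt{1-\rho^2}$, this error is of order
$$(1-\rho^2)\ln\frac{e}{1-\rho^2}\cdot\frac{R^2}{\gamma^2m}.$$
The upper bound also holds with high probability, and the lower bound holds even when the prior direction is exactly right. The logarithm is the price of imposing the prior as a constraint. An SVM that merely leaves the prior direction unpenalized attains the minimax rate, which has no logarithm, without knowing $\rho$. We also show that enclosing a fixed cone in subexponentially many linear constraints forfeits its worst-case benefit.

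## 1 Introduction

When labeled examples are scarce, a rough guess at the orientation of the separating hyperplane is often still available. Epshteyn and DeJong [1] turn such a guess into a constraint that keeps the normal of a support vector machine (SVM) inside a cone. They show that narrowing the cone hardly affects the VC dimension but does decrease the fat-shattering dimension, and they continue this analysis in [2]. Vondrick et al. [3] solve the cone-constrained problem as a conic program. Tulabandhula and Rudin [4] bound the Rademacher complexity of linear classes with conic side knowledge.

These analyses measure the constrained hypothesis space, which does not determine the error of the particular hyperplane the SVM selects. Fast-rate margin bounds that hold uniformly over hyperplanes carry an unavoidable logarithm of the sample size [5,6], whereas the ordinary SVM does not. Its expected error is $O(R^2/(\gamma^2m))$ [7]. Bousquet et al. [8] prove a sharp high-probability bound in terms of the dimension. Hanneke and Kontorovich [9] prove one in terms of the margin, for SVMs without offset. So for a fixed cone and a large sample, the uniform bounds are weaker than what is known with no prior at all.

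In this work, we ask by what factor the cone reduces the error of the SVM itself, and whether a constraint is the best use of the prior. The table gives the answers in the main regime, $m,n\ge s=R^2/\gamma^2$ and $(1-\rho^2)s\ge1$, where $n$ is the dimension.

| Use of the prior | Order of the worst-case expected error |
|---|---|
| None | $s/m$ |
| Conic constraint (Theorems 1 and 2) | $(1-\rho^2)\ln\frac e{1-\rho^2}\cdot s/m$ |
| $l\le\frac12e^{(1-\rho^2)n}$ linear constraints enclosing the cone (Theorem 3) | at least $s/m$ |
| Prior direction unpenalized, which is optimal (Theorem 4) | $(1-\rho^2)\,s/m$ |

Our upper bound builds on [9], from which we take the reduction to counting sets of deleted, misclassified points and the idea of counting them by entropy.

## 2 Preliminaries

A function $f(x)=\omega^Tx+\theta$ on $\mathbb R^n$ predicts the label $\mathrm{sign}(f(x))$, with $\mathrm{sign}(0)=1$ as in [1]. Its probability of error is $\mathrm{err}(f)$. The letters $C,c$ denote positive absolute constants.

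Fix a unit vector $v$ and $\rho\in[0,1]$, and let $K_\rho=\{\omega:\omega^Tv\ge\rho\|\omega\|\}$. Write $\omega^\perp$ for the component of $\omega$ orthogonal to $v$. On $K_\rho$ we have $\|\omega^\perp\|^2\le(1-\rho^2)\|\omega\|^2$.

Given $m$ independent examples, the *constrained SVM* solves
$$\underset{\omega\in K_\rho,\ \theta\in\mathbb R}{\text{minimize}}\ \tfrac12\|\omega\|^2\quad\text{subject to}\quad y_i(\omega^Tx_i+\theta)\ge1,\quad i=1,\dots,m.\tag{1}$$
If (1) is feasible and both labels occur, the solution is unique. If only the label $y$ occurs, we take $\omega=0$ and $\theta=y$.

**Definition 1.** *For $0<\gamma\le R$, let $\mathcal P$ be the set of distributions on $\{\|x\|\le R\}\times\{-1,1\}$ for which some unit vector $\omega^*\in K_\rho$ and some $\theta^*$ satisfy $y(\omega^{*T}x+\theta^*)\ge\gamma$ almost surely. We call $\omega^*$ a target normal.*

**Definition 2.** *Put $s=R^2/\gamma^2$, $k=(1-\rho^2)s$, $\bar k=\max\{k,1\}$, and*
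$$D=\begin{cases}\min\{m,n,s\}&\text{if }k\ge1,\\ \min\{m,n,s,\frac1{1-k}\}&\text{if }k<1,\end{cases}\qquad d=\min\{D,\bar k\}.$$

In the proofs we rescale so that $R=1$.

## 3 Problem Formulation and Generalization Error

We want the supremum over $\mathcal P$ of the expected error of (1). The two theorems of this section show that it is of order $\frac dm\ln\frac{eD}d$ for all values of the parameters.

**Theorem 1.** *For every distribution in $\mathcal P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ the solution $f$ of (1) satisfies*
$$\mathrm{err}(f)\le\frac Cm\Big(d\ln\frac{eD}d+\ln\frac1\delta\Big).$$
*In particular, $\mathbb E\,\mathrm{err}(f)\le C\frac dm\ln\frac{eD}d$. The same holds if $K_\rho$ is replaced in (1) by any closed convex subcone containing a target normal.*

The proof rests on a deterministic count. Fix $q\ge1$ and $m+q$ labeled points separated as in Definition 1. For a set $J$ of $q$ indices, let $w_J=(\omega_J,\theta_J)$ solve (1) on the other $m$ points, and let $f_J$ be the corresponding function. Put $z_j=y_j(x_j,1)$, so that $\|z_j\|^2\le2$.

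Call $J$ *bad* if $w_J^Tz_j\le0$ for all $j\in J$. Let $\mathcal J$ be the family of bad sets whose complements contain both labels. Any other bad set consists of all points with one label, so there are at most two others. We may assume that $\mathcal J$ is nonempty.

For $J\in\mathcal J$, feasibility of $(\omega^*,\theta^*)/\gamma$ and the presence of both labels give
$$1\le\|\omega_J\|^2\le s,\qquad\|\omega_J^\perp\|^2\le k,\qquad|\theta_J|\le\|\omega_J\|.\tag{2}$$
The violation $\Delta_j^J=(1-w_J^Tz_j)_+$ is zero for $j\notin J$ and at least 1 for $j\in J$.

**Lemma 1.** *Each $I\in\mathcal J$ has weights $\alpha^I_j\ge0$ of total at most $s$, supported on at most $n+1$ indices, all with $w_I^Tz_j=1$, such that for all $I,J\in\mathcal J$*
$$\|w_I-w_J\|^2\le14\big(Q(I,J)+Q(J,I)\big),\quad\text{where } Q(I,J)=\sum_j\alpha^I_j\Delta^J_j.\tag{3}$$

*Proof.* The point $2w_I$ satisfies the margin constraints strictly. Hence there are multipliers $\alpha^I\ge0$, supported on active constraints, such that $w_I$ minimizes
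$$L(w)=\tfrac12\|\omega\|^2+\sum_j\alpha_j^I(1-w^Tz_j)=\tfrac12\|\omega\|^2+(w_I-w)^T\sum_j\alpha^I_jz_j$$
over $K_\rho\times\mathbb R$. By Carathéodory's theorem, $n+1$ nonzero multipliers suffice. Varying $\theta$ gives $\sum_j\alpha^I_jy_j=0$, and rescaling $w_I$ gives $\sum_j\alpha_j^I=\|\omega_I\|^2\le s$.

Assume without loss of generality that $\|\omega_J\|\le\|\omega_I\|$. Put $Q=Q(I,J)$, $a=\|\omega_I-\omega_J\|$ and $b=|\theta_I-\theta_J|$. The function $L$ does not depend on $\theta$ and is strongly convex in $\omega$, so $L(w_J)\ge L(w_I)+a^2/2$. This gives $a^2\le2Q$.

Choose the label $y$ with $y(\theta_I-\theta_J)=b$. The indices in the support of $\alpha^I$ with label $y$ have total weight $\|\omega_I\|^2/2$, and each has $\Delta_j^J\ge b-a$. Thus $(b-a)_+\le2Q/\|\omega_I\|^2$. By (2), also $(b-a)_+\le2\|\omega_I\|$. Multiplying gives $(b-a)_+^2\le4Q$, so $b^2\le2a^2+8Q\le12Q$. □

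For the unconstrained SVM without offset, [9] bounds the entropy of a random bad set by $4V\ln(e^2s/V)+2q$, where $V$ is the variance of the weight vector. The next lemma is its counterpart for (1). Here the variance may be of order $s$, since the cone restricts neither the length of $\omega$ nor the offset. We use repeated Gaussian observations, in the manner of stochastic localization [10].

**Lemma 2.** $\ln|\mathcal J|\le C\bar k\ln(es/\bar k)+q$.

*Proof.* Draw $J$ uniformly from $\mathcal J$. An observer who knows the points will learn $J$ in rounds $r=1,2,\dots$, and we bound the information received. Put
$$\varepsilon_r=(\bar k/s)e^{-r},\qquad t_r=32\ln(1/\varepsilon_r),\qquad\varphi(\xi)=2|\xi|\,\mathbf 1\{|\xi|\ge\tfrac12\}.$$

In round $r$, the observer first receives $Y_r=w_J+G_r$, with fresh noise $G_r\sim N(0,t_r^{-1}\mathrm{Id})$. For $I\in\mathcal J$, write $\xi_j^I=(Y_r-w_I)^Tz_j$. Given $J$, the variable $\xi_j^J$ is a centered Gaussian of variance $\sigma^2\le2/t_r\le1/16$. Therefore
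$$\mathbb E[\varphi(\xi^J_j)\mid J]=\frac{4\sigma}{\sqrt{2\pi}}e^{-1/(8\sigma^2)}\le\varepsilon_r^2.\tag{4}$$

Let $X_j=\mathbf 1\{j\in J\}\varphi(\xi_j^J)$. The observer then repeats the following step as long as possible. Among the indices never queried, it takes the least $j$ for which the conditional expectation of $X_j$, given everything seen so far, exceeds $\varepsilon_r$, and it is told whether $j\in J$. Let $\mathcal F_r$ be everything seen by the end of the round.

*The queries carry little information.* During the round, the conditional expectations of $X_j$ form a nonnegative martingale. By (4), its mean is at most $\Pr(j\in J)\varepsilon_r^2$. By the maximal inequality, $j$ is queried in this round with probability at most $\Pr(j\in J)\varepsilon_r$. So the round has at most $q\varepsilon_r$ queries on average. Given $Y_r$ and the earlier rounds, the possible answer strings form a prefix-free code. Their conditional entropy is therefore at most $q\varepsilon_r$.

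*Little variance remains.* Let $I$ be a conditionally independent copy of $J$ given $\mathcal F_r$. By (3),
$$V_r:=\mathbb E\big\|w_J-\mathbb E[w_J\mid\mathcal F_r]\big\|^2=\tfrac12\mathbb E\|w_I-w_J\|^2\le14\,\mathbb EQ(I,J).$$
Suppose $\alpha_j^I>0$ and $j\in J$. Then $j\notin I$, so $j$ has not been queried. Moreover $1\le\Delta_j^J=\xi_j^J-\xi_j^I$, which implies $\Delta_j^J\le\varphi(\xi^I_j)+\varphi(\xi^J_j)$. Hence
$$Q(I,J)\le\sum_j\alpha_j^I\varphi(\xi_j^I)+\sum_{j\text{ not queried}}\alpha_j^IX_j.$$
The pair $(I,Y_r)$ has the same law as $(J,Y_r)$, so by (4) the first sum has mean at most $s\varepsilon_r^2$. By conditional independence and the stopping rule, the second has mean at most $s\varepsilon_r$. Thus $V_r\le28s\varepsilon_r$.

*The Gaussian observations carry little information.* The mutual information between $J$ and an observation is at most the average relative entropy of the observation's law given $J$ with respect to any fixed reference law.

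For $r\ge2$, condition on $\mathcal F_{r-1}$ and use the reference $N(\mathbb E[w_J\mid\mathcal F_{r-1}],t_r^{-1}\mathrm{Id})$. This gives the bound $t_rV_{r-1}/2$.

For $r=1$, use the centered Gaussian with variance $s+1/t_1$ in the two coordinates $v^T\omega$ and $\theta$, and variance $1/t_1$ in the others. By (2), this gives the bound $t_1k/2+\ln(1+t_1s)$.

Finally, the finitely many vectors $w_J$ are distinct and $V_r\to0$. So $\Pr(I\ne J)\to0$, and the entropy of $J$ given $\mathcal F_r$ tends to zero by Fano's inequality. The chain rule yields
$$\ln|\mathcal J|\le\frac{t_1k}2+\ln(1+t_1s)+14s\sum_{r\ge2}t_r\varepsilon_{r-1}+q\sum_{r\ge1}\varepsilon_r.$$
The last term is at most $q$. The others are $O(\bar k\ln(es/\bar k))$, because $t_r=32(r+\ln(s/\bar k))$ and $\ln s\le\bar k\ln(es/\bar k)$. □

Small samples, low dimensions and very narrow cones require a different count, in which $s$ does not appear. We say that sets $B_J$, $J\in\mathcal J$, are *witnesses of size $b$* if $|B_J|\le b$, $B_J\cap J=\emptyset$, and for $I\ne J$ either $B_I$ meets $J$ or $B_J$ meets $I$. Part (i) below is a case of Tuza's set-pair inequality [11]. Part (ii) combines its proof with the Gaussian shift used in PAC-Bayesian margin bounds [12].

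**Lemma 3.** *Suppose that witnesses of size $b$ exist.*

*(i) $|\mathcal J|\le2^{b+q}$.*

*(ii) If $\rho^2\ge\frac12$ and $b\ge\bar k$, then $\ln|\mathcal J|\le C(\bar k\ln(eb/\bar k)+q)$.*

*Proof.* For any random set $T$ of indices, the events $E_J=\{J\subseteq T,\ B_J\cap T=\emptyset\}$ are pairwise disjoint. It suffices to make each of them likely. A uniformly random $T$ gives (i).

For (ii), we first locate the offset. Put $\tau_j=\sqrt s\,v^Tx_j$ and $r=\sqrt{2\bar k}$. The *anchors* are the $q+1$ positive points with the smallest $\tau_j$ and the $q+1$ negative points with the largest $\tau_j$. If a label has fewer points, all of them are anchors.

Fix $J\in\mathcal J$ and multiply $f_J$ by $\sqrt s/(v^T\omega_J)\ge1$. We obtain values $g_j=\tau_j+u^Tx_j+\theta$ with $\|u\|^2\le k/\rho^2\le r^2$ and
$$y_jg_j\ge1\quad(j\notin J),\qquad y_jg_j\le0\quad(j\in J).\tag{5}$$
Decrease $\theta$ as far as (5) allows. Then some $i$ is either a positive point outside $J$ with $g_i=1$, or a negative point in $J$ with $g_i=0$. We claim that some anchor $a$ satisfies $|\tau_a+\theta|\le1+r$. If $i$ is an anchor, take $a=i$. Otherwise there are $q+1$ anchors with the label of $i$, and we take one outside $J$. In the positive case,
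$$1-r\le\tau_a+\theta\le\tau_i+\theta\le1+r.$$
In the negative case, $-r\le\tau_i+\theta\le\tau_a+\theta\le r-1$. This proves the claim.

Thus $h=(u,\tau_a+\theta)$ satisfies $\|h\|^2\le8\bar k$ and $y_jg_j=y_j(\tau_j-\tau_a)+h^Tz_j$.

Now put $\varepsilon=\bar k/(eb)$ and $t=16\ln(1/\varepsilon)$. Draw a uniform anchor $a'$ and an independent $G\sim N(0,t^{-1}\mathrm{Id})$. Form the set
$$A=\{j:y_j(\tau_j-\tau_{a'})+G^Tz_j<\tfrac12\},$$
and obtain $T$ by flipping each membership in $A$ independently with probability $\varepsilon$. The law of $T$ does not depend on $J$.

Given $a'=a$ and $G$, the event $E_J$ has probability at least $\varepsilon^M(1-\varepsilon)^{b+q}$, where $M=|J\setminus A|+|B_J\cap A|$. If $G$ had mean $h$, then (5) and the Gaussian tail bound would give $\mathbb EM\le(b+q)e^{-t/16}=(b+q)\varepsilon$. This shift has relative entropy $t\|h\|^2/2$. Changing measure and applying Jensen's inequality, we get
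$$-\ln\Pr(E_J)\le\ln(2q+2)+4\bar kt+(b+q)\varepsilon\Big(\ln\frac1\varepsilon+2\Big)\le C\Big(\bar k\ln\frac{eb}{\bar k}+q\Big).\qquad\square$$

**Lemma 4.** *Witnesses of size $\min\{m,n+1\}$ always exist. If $k<1$, witnesses of size $8/(1-k)^2$ exist as well.*

*Proof.* By (3), the supports of the weights $\alpha^J$ prove the first claim.

Let $k<1$. Scan the positive points outside $J$ in increasing order of $v^Tx$. Select the first one. Select a later point $x_j$ if $k\|x_j-\bar x\|^2\ge1$, where $\bar x$ is the mean of the points selected so far. Do the same for the negative points in decreasing order, and let $B_J$ consist of all selected points.

Suppose that $I\in\mathcal J$ misses $B_J$. If a positive point $x_j$ was scanned but not selected, then $f_I(\bar x)\ge1$ and $v^T(x_j-\bar x)\ge0$. Since $v^T\omega_I\ge0$, (2) gives
$$f_I(x_j)\ge1-\sqrt k\,\|x_j-\bar x\|>0.$$
So $j\notin I$. Negative points are symmetric. Hence $I\subseteq J$, and therefore $I=J$.

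It remains to bound the size. Let $x^1,\dots,x^p$ be the selected points of one label, with running means $\bar x^i$. The updating formula for the variance gives
$$\sum_{i=2}^p\Big(1-\frac1i\Big)\|x^i-\bar x^{i-1}\|^2=\sum_{i=1}^p\|x^i-\bar x^p\|^2\le p.$$
By the selection rule, $(1-k)p\le\sum_{i\le p}1/i\le2\sqrt p$. Thus $p\le4/(1-k)^2$. □

*Proof of Theorem 1.* Put $\Lambda=d\ln(eD/d)\ge1$. We first show that $\ln|\mathcal J|\le C(\Lambda+q)$.

If $D=s$, then $d=\bar k$ and Lemma 2 applies. If $D<s$, Lemma 4 gives witnesses of size $b=8D^2/d$, and there are two cases.

Case 1: $D\le2\bar k$. Then $d\ge D/2$, so $b\le32d$ and Lemma 3(i) applies.

Case 2: $D>2\bar k$. Then $s>2k$, so $\rho^2>\frac12$. Also $d=\bar k\le b$, and Lemma 3(ii) applies.

Now draw the $m+q$ points independently. The moment $\mathbb E\,\mathrm{err}(f)^q$ is at most the probability that the last $q$ indices form a bad set. By exchangeability,
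$$\mathbb E\,\mathrm{err}(f)^q\le\frac{\mathbb E|\mathcal J|+2}{\binom{m+q}q}\le e^{C(\Lambda+q)}\Big(\frac qm\Big)^q.$$
Take $q=\lceil\Lambda+\ln(1/\delta)\rceil$. By Markov's inequality, $\mathrm{err}(f)$ exceeds $e^{2C+1}q/m$ with probability at most $e^{-q}\le\delta$. Integrating the tail gives the bound in expectation.

We used only that the constraint set is a closed convex cone that lies in $K_\rho$ and contains $\omega^*$. □

One might suspect that the logarithm is an artifact of the counting. It is not, even when the expert has guessed the target perfectly.

**Theorem 2.** *For all $m,n,R,\gamma,\rho$, there is a distribution in $\mathcal P$ with target normal $v$ on which the solution of (1) has $\mathbb E\,\mathrm{err}(f)\ge c\frac dm\ln\frac{eD}d$. The same holds if $K_\rho$ is replaced in (1) by any larger closed convex cone.*

The reason is that a constraint has no effect while the ordinary SVM satisfies it. We arrange this in a coupon-collector construction, of the kind used for consistent learners in [13].

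**Lemma 5.** *Let $\kappa$ be an integer with $1\le\kappa\le D/64$. There are a distribution in $\mathcal P$ with target normal $v$ and an event $A$ with the following properties. On $A$, the normal of the unconstrained SVM $f$ makes an acute angle $\beta$ with $v$, where $\sin^2\beta\le(1-1/D)\kappa/s$. Moreover,*
$$\mathbb E[\mathrm{err}(f)\mathbf 1_A]\ge\frac{\kappa}{64m}\ln\frac D\kappa.$$

*Proof.* Put $p=\lfloor\sqrt{\kappa D}/2\rfloor$, so that $4\kappa\le p\le D/16$. Put $S=s/(1-1/p)$ and $L=\sqrt{S-p}$, so that $L^2>p$. Choose orthonormal vectors $e_0,\dots,e_p$ with
$$v=(Le_0-e_1-\dots-e_p)/\sqrt S.$$
The distribution has two *frequent* points $\pm e_0/L$, labeled $\pm1$, and $p$ *rare* points $e_1,\dots,e_p$, labeled $-1$.

The hyperplane $v^Tx=0$ has margin $1/\sqrt S$. All points lie within distance $\sqrt{1-1/p}$ of the mean of the rare points, so the squared ratio of radius to margin is $s$. A translation and a dilation therefore put the distribution in $\mathcal P$, and they change neither the direction of the SVM normal nor the predictions.

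Let $\lambda=\ln(2p/\kappa)$. Since $2p/\kappa\ge\frac34\sqrt{D/\kappa}$, we have $\lambda\ge\frac14\ln(D/\kappa)$. Give each rare point mass $\mu=1-e^{-\lambda/m}$. Then
$$p\mu\le\frac{p\lambda}m\le\frac{2p^2}{\kappa m}\le\frac12,\qquad\mu\ge\frac\lambda{2m}.$$
The frequent points share the remaining mass equally.

Let $U$ index the unseen rare points, and let $A$ be the event that $|U|\le\kappa$ and both frequent points are seen. On $A$, feasibility requires $\omega_0\ge L(1+|\theta|)$ and $\omega_i\le-1-\theta$ for each seen $e_i$. Hence
$$\|\omega\|^2\ge L^2+p-|U|+2|\theta|(L^2-p).$$
The optimum is therefore $\theta=0$ and $\omega=Le_0-\sum_{i\in\{1,\dots,p\}\setminus U}e_i$. It has $\sin^2\beta=|U|/S\le(1-1/D)\kappa/s$, and it misclassifies every unseen rare point.¹

Each $i$ lies in $U$ with probability $\kappa/(2p)$. Conditioning on $i\in U$ only increases the masses of the other points. By Markov's inequality, $\kappa$ or more further rare points are then unseen with probability at most $\frac12$. A frequent point is unseen with probability at most $2(3/4)^m\le\frac14$. Therefore
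$$\mathbb E[\mathrm{err}(f)\mathbf 1_A]\ge p\mu\cdot\frac{\kappa}{2p}\cdot\frac14\ge\frac{\kappa\lambda}{16m}.\qquad\square$$

¹ These errors have score exactly 0. For $k\ge4$, the tie can be avoided by labeling the origin $-1$ and the points $2e_0/L,e_1,\dots,e_p$ positive, with $L^2=s-4p$ and $v\propto Le_0+2\sum_{i\ge1}e_i$. Unseen points then have score $-1$, and $\sin^2\beta=4|U|/s$.

*Proof of Theorem 2.* If $D<64$, label the points $\pm v$ by $\pm1$ and give $-v$ mass $1/(2m)$. It is unseen with probability at least $\frac12$, so the expected error is at least $1/(4m)$. This suffices because $d\ln(eD/d)\le D$.

Otherwise apply Lemma 5 with $\kappa=\lfloor\min\{d,D/64\}\rfloor\ge d/128$. If $k\ge1$, then $\kappa\le k$. If $k<1$, then $\kappa=1$ and $1-1/D\le k$. In both cases $\sin^2\beta\le1-\rho^2$ on $A$. So on $A$ the unconstrained solution lies in $K_\rho$ and also solves the constrained problem. Finally, $\ln(D/\kappa)\ge\frac12\ln(eD/d)$. □

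The two theorems reveal a transition. For $m,n\ge s$, the worst-case error is of order $1/m$ for each fixed $k<1$, but of order $\ln(es)/m$ at $k=1$. The equation $k=1$ says that $\gamma=R\sqrt{1-\rho^2}$. This is exactly the scale at which Theorem 2 of [1] shows that the cone ceases to shatter two points.

## 4 Implementation

To keep the problem a quadratic program, [1] approximates the cone by $n$ linear constraints. An approximation that does not contain $K_\rho$ excludes targets that the prior allows. The following theorem gives the cost of containing it.

**Theorem 3.** *Let $k\ge1$, and replace $K_\rho$ in (1) by a cone $K'=\{\omega:\omega^Tc_j\ge0,\ j=1,\dots,l\}$ that contains it. Put $d'=\min\{D,kn/\ln(2l)\}$. Then some distribution in $\mathcal P$ with target normal $v$ gives $\mathbb E\,\mathrm{err}(f)\ge c\frac{d'}m\ln\frac{eD}{d'}$.*

*Proof.* If $d'<64$, the claim follows from Theorem 2. Otherwise take the distribution of Lemma 5 with $\kappa=\lfloor d'/64\rfloor$, and apply to it a uniformly random orthogonal map fixing $v$.

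Condition on an unrotated sample in $A$. The unconstrained normal is then proportional to $v+\zeta\tan\beta$, where $\zeta$ is uniform on the unit sphere of $v^\perp$ and $\tan^2\beta\le2\kappa/s$.

Since $K'\supseteq K_\rho$, we have $v^Tc_j\ge\sqrt{1-\rho^2}\,\|c_j^\perp\|$. So constraint $j$ can fail only if
$$\zeta^Tc_j^\perp<-\sqrt{k/(2\kappa)}\,\|c_j^\perp\|.$$
A cap at height $h$ on the unit sphere of $\mathbb R^{n-1}$ has measure at most $e^{-(n-1)h^2/2}$ [14]. Each constraint therefore fails with probability at most $e^{-(n-1)k/(4\kappa)}\le1/(2l)$.

Thus the unconstrained solution lies in $K'$ with conditional probability at least $\frac12$. Averaged over rotations, the expected error is at least half the bound of Lemma 5, so some rotation attains this. □

If $\ln(2l)\le(1-\rho^2)n$, then $d'=D$, and the guarantee has the same order as with no prior. This happens for $l=n$, any fixed $\rho<1$ and all large $n$. The theorem concerns constraints on $\omega$ alone. It does not apply to lifted formulations with auxiliary variables [15].

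There is a simpler and better way to use the prior. We drop the constraint and stop charging for the component of $\omega$ along $v$:
$$\underset{\omega,\theta}{\text{minimize}}\ \tfrac12\|\omega^\perp\|^2\quad\text{subject to}\quad y_i(\omega^Tx_i+\theta)\ge1,\quad i=1,\dots,m.\tag{6}$$
Ties are broken by minimizing $(v^T\omega)^2+\theta^2$, which makes the solution unique. This is a semiparametric SVM in the sense of [16]. Its dual is the usual SVM dual with one additional equation, $\sum_i\alpha_iy_i\,v^Tx_i=0$. It involves neither $\rho$ nor $\gamma$.

**Theorem 4.** *(a) Suppose that a distribution of radius $R$ is separated with margin $\gamma$ by a hyperplane whose normal makes an angle $\psi$ with $v$. Then the solution of (6) satisfies*
$$\mathbb E\,\mathrm{err}(f)\le\frac{4+\min\{4s\sin^2\psi,\ n+1\}}{m+1}.$$
*In particular, its expected error on $\mathcal P$ is at most $8d/m$.*

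*(b) Every learning algorithm has expected error at least $d/(24m)$ on some distribution in $\mathcal P$.*

*Proof.* (a) We count leave-one-out errors, as in [7]. Let $f$ solve (6) on $m+1$ points, and let $f_i$ solve it with point $i$ removed. Let $u$ and $u_i$ be the components of their normals orthogonal to $v$. Put $E=\{i:y_if_i(x_i)\le0\}$. The expected error is at most $\mathbb E|E|/(m+1)$.

Every $i\in E$ has $y_if(x_i)=1$. Otherwise a small step from $f$ toward $f_i$ would remain feasible and would improve either the objective or the tie-breaking criterion.

As in Lemma 1, $f$ has multipliers $\alpha_j\ge0$, at most $n+1$ of them nonzero, with $\sum_j\alpha_j=\|u\|^2\le s\sin^2\psi$. For $i\in E$, put $\Delta_i=1-y_if_i(x_i)\ge1$. Evaluating the Lagrangian at $f_i$ gives
$$\tfrac12\|u_i\|^2+\alpha_i\Delta_i\ge\tfrac12\|u\|^2+\tfrac12\|u-u_i\|^2.$$
Also $\|u\|^2\ge\|u_i\|^2+\|u-u_i\|^2$, because $u_i$ is the shortest vector of a convex set containing $u$. Hence
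$$\alpha_i\Delta_i\ge\|u-u_i\|^2.\tag{7}$$

For each label, set aside a member of $E$ with the smallest $v^Tx$ and one with the largest. Let $i$ be any other member of $E$. Some convex combination $\bar x$ of the two points set aside for its label has $v^T\bar x=v^Tx_i$.

The affine function $y_i(f-f_i)$ is nonpositive at those two points, hence at $\bar x$, and it equals $\Delta_i$ at $x_i$. Since $x_i-\bar x$ is orthogonal to $v$ and has length at most 2, we get $\Delta_i\le2\|u-u_i\|$. By (7), $\alpha_i\ge\Delta_i/4\ge\frac14$. Thus $|E|\le4+\min\{4s\sin^2\psi,n+1\}$.

On $\mathcal P$ we have $s\sin^2\psi\le k$. Together with $\mathrm{err}(f)\le1$, this gives the bound $8d/m$.

(b) This is the standard argument of [17]. Suppose first that $n\ge3$ and $k\ge2$. Put $p=\min\{m,n-2,\lfloor k\rfloor-1\}$ and take orthonormal points $e_0,\dots,e_p$ orthogonal to $v$. Any labels $y_i$ are realized with margin $\gamma$ by the unit vector
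$$\gamma\sum_iy_ie_i+\sqrt{1-(p+1)\gamma^2}\;v\in K_\rho.$$
Otherwise put $p=1$, $e_0=v$ and $e_1=-v$. With $\omega=v$ and $\theta\in\{0,2\}$, the point $e_0$ is positive and $e_1$ takes either label. In both cases $p\ge d/3$.

Give $e_1,\dots,e_p$ independent uniform labels and mass $1/(2m)$ each, and give the remaining mass to $e_0$, labeled $+1$. Each of the $p$ points is unseen with probability at least $\frac12$, and is then misclassified with probability $\frac12$. The average error is at least $p/(8m)\ge d/(24m)$. □

The ratio between the worst-case error of the constrained SVM and the best achievable is therefore $\Theta(\ln(eD/d))$. In the main regime this is $\Theta(\ln\frac e{1-\rho^2})$, which grows as the prior becomes stronger. On the distributions of Theorems 2 and 3, where the prior is exact, (6) has expected error at most $4/(m+1)$.

## 5 Conclusions

We determined the worst-case expected error of the cone-constrained SVM, up to absolute constants, in all its parameters. The benefit of the cone persists at large sample sizes, but it falls short of the optimum by a logarithmic factor, and enclosing the cone in few linear constraints can erase it. Adding one equation to the ordinary dual gives the optimal rate at every angle simultaneously. Our results concern separable data and hard margins, the constants are not optimized, and the bound for (6) is proved in expectation only.

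Related work includes Hanneke's bounds for consistent learners [18], in which the star number plays a role like that of $D$. That quantity describes a hypothesis space, while $D$ here also reflects margin maximization. Kuzborskij and Orabona [19] obtain fast rates for regularization toward source hypotheses, in terms of the risk of those hypotheses under a smooth loss. Neither study determines the error of (1).
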